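# The Influence Function of MCD Regression from a Single Trimming Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short self-contained proof of the influence function theorem of Rousseeuw, Van Aelst, Van Driessen and Agulló for reweighted minimum covariance determinant (MCD) regression at the Gaussian model. One least squares trimming step is expanded to first order. The MCD is a fixed point of this step up to scale, and both reweightings are instances of it. The proof includes the existence of the influence function, off one cutoff surface for general trimming levels and everywhere for the default levels. We also prove equivariance, and show that under an explicit design condition the breakdown value is at least that of the reweighted MCD. Two examples show that this condition cannot be dropped and that the inequality can be strict.

Key words: Breakdown value; Fixed point; Influence function; Minimum covariance determinant; Reweighting.

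## 1 Introduction

Consider the linear model $y=\mathcal B^tx+\alpha+e$, with regressors $x\in\mathbb R^p$, responses $y\in\mathbb R^q$, and errors with covariance matrix $\Sigma$. Put $z=(x^t,y^t)^t$ and $d=p+q$. Rousseeuw, Van Aelst, Van Driessen and Agulló (2004), henceforth RVVA, fit this model in three stages. They apply the MCD of Rousseeuw (1984) to $z$, reweight the location and scatter, and then reweight the regression. Their main theoretical result, Theorem 3, gives the influence function of the final estimator at the Gaussian distribution. (We refer throughout to their manuscript of September 17, 2003.)

Their proof starts from the influence function of the MCD, due to Croux and Haesbroeck (1999), who assumed existence and differentiability of the functional at contaminated distributions. Butler, Davies and Jhun (1993) proved uniqueness at elliptical models. Cator and Lopuhaä (2012) proved existence, continuity and an abstract expansion. Cator and Lopuhaä (2010) computed the derivative in that expansion by surface integrals and inverted it. Reweighted location and scatter estimators were expanded by Lopuhaä (1999). These papers cover much more than the Gaussian model, and together they form the shortest complete route to the theorem that we know.

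We replace this chain by two elementary lemmas, and use none of the results just cited. Lemma 1 expands one trimming step. In standardized residuals the retained region is a fixed ball, so only the Gaussian density has to be differentiated. Lemma 2 shows that the contaminated MCD is a fixed point of this step, up to scale, close to the uncontaminated one. The theorem follows by applying Lemma 1 three times. No surface integrals are needed, and the fixed point is found by dividing by three positive numbers. The same expansions decide what happens on the MCD cutoff sphere, where Cator and Lopuhaä (2010) left the existence of the influence function open. We settle this in the Gaussian case, for $d\ge2$ and trimming of at most one half.

Several ingredients are borrowed. The fixed point property underlies the concentration step of Rousseeuw and Van Driessen (1999) and the estimating equations of Cator and Lopuhaä (2012). First order expansions of reweighted least squares appear in He and Portnoy (1992), and Johansen and Nielsen (2013) solved such a recursion for its fixed point in univariate regression. The variational form of the determinant follows Grübel (1988) and Agulló, Croux and Van Aelst (2008). Moments of radially truncated Gaussians go back to Tallis (1963). Differentiating the density instead of the region, and comparing sets of equal volume, are standard devices.

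Sections 2 and 3 define the estimator. Section 4 states the influence function theorem together with the equivariance and breakdown theorems. The breakdown theorem of RVVA is false as printed, so we prove a corrected version. Section 5 concludes, and the Appendix contains the proofs.

## 2 MCD regression

Let $Z_n=\{z_1,\dots,z_n\}$, fix $h$, and put $\gamma=(n-h)/n\in[0,1/2]$. The MCD subset is a subset of $h$ points whose covariance matrix, with denominator $h$, has minimal determinant. We write $t^0$ for its mean and $C^0$ for $c$ times its covariance matrix. Here $c$ is the product of a consistency factor and a small sample factor.

At a distribution $G$, subsets are replaced by weight functions $0\le\phi\le1$ with $\int\phi\,dG=1-\gamma$. An *MCD weight* minimizes the covariance determinant of $\phi G/(1-\gamma)$. The functionals $t^0$ and $C^0$ are defined as above, with
$$c=(1-\gamma)/P(\chi^2_{d+2}\le q_\gamma),\qquad q_\gamma=\chi^2_{d,1-\gamma}.$$

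A location and scatter pair $(t,C)$ determines the regression
$$\mathcal B=C_{xx}^{-1}C_{xy},\qquad \alpha=t_y-\mathcal B^tt_x,\qquad \Sigma=C_{yy}-\mathcal B^tC_{xx}\mathcal B. \tag{1}$$

## 3 Reweighted multivariate regression

### 3.1 The trimming step

Let the response $y$ have dimension $k$. Put $u=(x^t,1)^t$ and $T=(\mathcal B^t,\alpha)^t$. We allow $x$ to be absent, in which case $u=1$ and $T$ is a location written as a row. For a cutoff $s>0$ define
$$\pi_j=P(\chi^2_{k+2j}\le s),\qquad a=1-\frac{\pi_1}{\pi_0},\qquad b=1-\frac{\pi_2}{\pi_1},\qquad \lambda=b+\frac k2(b-a). \tag{2}$$

The *trimming step* starts from $T$ and a positive definite matrix $S$. It gives weight $w=I(r^tS^{-1}r\le s)$ to a point with residual $r=y-T^tu$, and returns
$$T^+=E[wuu^t]^{-1}E[wuy^t],\qquad S^+=\frac{\pi_0}{\pi_1}\,\frac{E[w\,r_+r_+^t]}{E[w]}, \tag{3}$$
where $r_+=y-(T^+)^tu$. For a dataset, $E$ is the sample average.

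### 3.2 Reweighting location and regression

The estimator of RVVA has three stages.

* **Stage M** computes $(t^0,C^0)$.
* **Stage L** applies the step to $(t^0,C^0)$, with response $z$, no regressors, and cutoff $q_{\delta_l}=\chi^2_{d,1-\delta_l}$. This gives $(t^1,C^1)$, which (1) turns into $(T^L,\Sigma^L)$.
* **Stage R** applies the step to $(T^L,\Sigma^L)$, with response $y$ and cutoff $q_{\delta_r}=\chi^2_{q,1-\delta_r}$. This gives $T^{LR}=((\mathcal B^{LR})^t,\alpha^{LR})^t$ and $\Sigma^{LR}$.

The default levels are $\delta_l=0.025$ and $\delta_r=0.01$. We write $M_j$, $L_j$, $R_j$ for $\pi_j$ when $(k,s)$ equals $(d,q_\gamma)$, $(d,q_{\delta_l})$, $(q,q_{\delta_r})$ respectively, and attach the same letters to $a$, $b$, $\lambda$. For a dataset, $J_L$ and $J_R$ are the index sets retained in stages L and R.

## 4 Equivariance and robustness properties

The first theorem contains regression, $y$-affine and $x$-affine equivariance as special cases. Ties in the MCD are broken by the indices of the observations.

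**Theorem 1.** *Transform the data by $(x,y)\mapsto(Ax+v,\ Gy+Fx+v')$, with $A$ and $G$ nonsingular. If $f$ and $\tilde f$ are the affine functions fitted by $T^{LR}$ before and after the transformation, then $\tilde f(Ax+v)=Gf(x)+Fx+v'$.*

The breakdown value $\varepsilon_n^*$ (Donoho and Huber 1983) is the smallest fraction of replaced points that makes an estimator unbounded, over the datasets at which it is defined. For a scatter matrix, an eigenvalue approaching zero also counts as breakdown. Put
$$m^*=n\min\{\varepsilon_n^*(t^1,Z_n),\ \varepsilon_n^*(C^1,Z_n)\}.$$

RVVA state that $\varepsilon_n^*(T^{LR},Z_n)=m^*/n$ whenever $m^*=n-h\le(n-d)/2$. Their argument addresses the lower bound, and appeals to unspecified regularity of the design. We make this regularity explicit:

(D) Over all datasets that differ from $Z_n$ in fewer than $m^*$ points, the smallest eigenvalue of $\sum_{i\in J_R}u_iu_i^t$ is bounded away from zero.

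**Theorem 2.** *Under (D), $\varepsilon_n^*(T^{LR},Z_n)\ge m^*/n$. If at most $N$ of the original $x_i$ lie on any hyperplane of $\mathbb R^p$, then (D) holds whenever $m^*+N\le\kappa h$, where*
$$\kappa=\Big(1-\frac{d}{c\,q_{\delta_l}}\Big)_+\Big(1-\frac{qL_1}{L_0\,q_{\delta_r}}\Big)_+ .$$

Examples 1 and 2 in the Appendix both satisfy the hypotheses printed by RVVA. In the first, $T^{LR}$ breaks down earlier than $(t^1,C^1)$. In the second, (D) holds and it breaks down later.

We now come to the main theorem. Let $H=N(0,I_d)$ and $H_\varepsilon=(1-\varepsilon)H+\varepsilon\Delta_z$, where $\Delta_z$ is the point mass at $z$. The influence function $IF(z,\cdot,H)$ is the right derivative of a functional along $H_\varepsilon$ at $\varepsilon=0$ (Hampel et al. 1986). Define
$$w_M=I(\|z\|^2\le q_\gamma),\qquad w_L=I(\|z\|^2\le q_{\delta_l}),\qquad w_R=I(\|y\|^2\le q_{\delta_r}),$$
and
$$\mu=\frac{a_Lw_M}{M_1}+\frac{w_L}{L_0},\qquad \nu=\frac{b_Lw_M}{M_2}+\frac{w_L}{L_1},$$
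$$\tau=\frac{w_M\|z\|^2+q_\gamma(M_0-w_M)}{dM_1}-1,\qquad \rho=\lambda_L\tau-\frac{b_Lw_M\|z\|^2}{dM_2}-\frac{w_L}{L_0}.$$
For $\gamma=0$ we have $w_M=M_j=1$, and the term $q_\gamma(M_0-w_M)$ is read as zero.

**Theorem 3.** *Let $0\le\gamma\le1/2$ and $0<\delta_l,\delta_r<1$. At every $z$ with $\|y\|^2\ne q_{\delta_r}$, the influence functions exist, do not depend on the choice of MCD weight, and equal*
$$IF(z,\mathcal B^{LR},H)=\Big(a_R\nu+\frac{w_R}{R_0}\Big)xy^t,$$
$$IF(z,\alpha^{LR},H)=\Big(a_R\mu+\frac{w_R}{R_0}\Big)y,$$
$$IF(z,\Sigma^{LR},H)=\Big(b_R\nu+\frac{w_R}{R_1}\Big)yy^t+\Big(\frac{b_R-a_R}2\,\nu\|y\|^2+\lambda_R\rho-\frac{w_R}{R_0}\Big)I_q .$$
*If $q_{\delta_l}\ge d$ and $q_{\delta_r}\ge5$, as for the default levels, the same holds at every $z$.*

Collecting the coefficients of the three indicators gives the four entrywise formulas of RVVA, with
$$c_1=\frac{a_Rb_L}{M_2},\quad c_2=\frac{a_R}{L_1},\quad c_3=\frac1{R_0},\quad c_4=\frac{a_Ra_L}{M_1},\quad c_5=\frac{a_R}{L_0},\quad c_6=c_8=\frac{b_Rb_L}{M_2},\quad c_7=c_9=\frac{b_R}{L_1}.$$
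Their $g_1(\|z\|,\|y\|)$, $g_2(\|y\|)$, $c_{10}$ and $c_{11}$ are the coefficients of $w_M$, $w_L$, $w_R$ and $1$ in the multiple of $I_q$.

Two details differ from their text. In the scatter formulas $c_3$ must be read as $1/R_1$, as in their appendix. Also, the scatter recursion in their appendix corresponds to dividing by the nominal mass $\pi_0$ in (3). Their estimator divides by the sum of the weights, as ours does, and this changes the diagonal terms.

## 5 Conclusions

At the Gaussian model, all three stages of LR-weighted MCD regression are governed by one linear recursion. Solving it for a fixed point gives the influence function of the MCD, and applying it twice more gives that of the final estimator. The argument makes no claim about other distributions or about asymptotic normality. The breakdown value is inherited as a lower bound, under a condition on the design.

## Appendix

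**Proof of Theorem 1.** A nonsingular affine map of $z$ multiplies all covariance determinants by the same number and preserves Mahalanobis distances. The MCD subset and $J_L$ are therefore unchanged. By (1), $T^L$ is the least squares fit on $J_L$. Least squares transforms as claimed, so its residuals are multiplied by $G$ and $\Sigma^L$ becomes $G\Sigma^LG^t$. Hence $J_R$ is unchanged, and $T^{LR}$ is the least squares fit on $J_R$. ∎

**Proof of Theorem 2.** Let $T_J$ be the least squares fit on $J$, and let $\ell$ be the smallest eigenvalue of $\sum_Ju_iu_i^t$. Since least squares is an orthogonal projection, every $T$ satisfies
$$\ell\,\|T_J-T\|^2\le\sum_{i\in J}\|(T_J-T)^tu_i\|^2\le\sum_{i\in J}\|y_i-T^tu_i\|^2. \tag{4}$$
With fewer than $m^*$ replacements, $(t^1,C^1)$ stays in a compact set on which (1) is continuous. So $T^L$ and $\Sigma^L$ are bounded, and therefore so are the residuals from $T^L$ on $J_R$. By (D) and (4) with $T=T^L$, the fit $T^{LR}$ is bounded.

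The squared distances used in stage L average $d/c$ over the MCD subset. Those used in stage R average $qL_1/L_0$ over $J_L$. Two applications of Markov's inequality give $|J_R|\ge\kappa h$. If $m^*+N\le\kappa h$, then $J_R$ contains at least $N+1$ original points, whose $u_i$ span $\mathbb R^{p+1}$. There are finitely many such subsets, so (D) follows. ∎

The proof of Theorem 3 rests on two lemmas. The first concerns the step of Section 3.1, with or without regressors.

**Lemma 1.** *Apply the step to $(T,S)$, with $S=I+D$, at the standard Gaussian distribution contaminated by mass $\varepsilon$ at a fixed point $(x_0,y_0)$. Give this point an arbitrary weight $\omega\in[0,1]$. Put $\eta=\|T\|+\|D\|+\varepsilon$, and let $\doteq$ denote equality up to $O(\eta^2)$ as $\eta\to0$, uniformly in $\omega$. Then*
$$E[w]\doteq\pi_0+\tfrac12(\pi_0-\pi_1)\operatorname{tr}D+\varepsilon(\omega-\pi_0), \tag{5}$$
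$$T^+\doteq aT+\frac{\varepsilon\omega}{\pi_0}\,u_0y_0^t, \tag{6}$$
$$S^+\doteq I+bD+\frac{b-a}2(\operatorname{tr}D)I+\varepsilon\omega\Big(\frac{y_0y_0^t}{\pi_1}-\frac I{\pi_0}\Big). \tag{7}$$

**Proof of Lemma 1.** Put $e=S^{-1/2}(y-T^tu)$, so that the retained region is the fixed ball $\|e\|^2\le s$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$. Under the Gaussian component, the density of $e$ given $x$ is
$$\varphi(S^{1/2}e+T^tu)\det S^{1/2}=\varphi(e)\big[1-u^tTe-\tfrac12(e^tDe-\operatorname{tr}D)\big]+O(\eta^2\|u\|^2).$$
This holds uniformly on the ball, because $\varphi$ has bounded second derivatives.

Odd polynomials integrate to zero against $\varphi$ on the ball. For a homogeneous polynomial $g$ of degree $2j$,
$$\int_{\|e\|^2\le s}g\varphi=\pi_j\int_{\mathbb R^k} g\varphi .$$
Indeed, Gaussian length and direction are independent, and $v^j$ times the $\chi^2_k$ density is proportional to the $\chi^2_{k+2j}$ density.

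Now use the Gaussian moments $E[uu^t]=I$ and $\int ee^t(e^tDe)\varphi=2D+(\operatorname{tr}D)I$. Adding the atom, at which $e=y_0+O(\eta)$, we obtain (5) and
$$E[wuu^t]=\pi_0I+O(\eta),\qquad E[wue^t]\doteq-\pi_1T+\varepsilon\omega u_0y_0^t,$$
$$E[wee^t]\doteq\pi_1I-\pi_2D+\tfrac12(\pi_1-\pi_2)(\operatorname{tr}D)I+\varepsilon(\omega y_0y_0^t-\pi_1I).$$
Since $T^+-T=E[wuu^t]^{-1}E[wue^t]S^{1/2}$, this gives (6). Refitting lowers the matrix of residual squares by $(T^+-T)^tE[wuu^t](T^+-T)=O(\eta^2)$. Hence
$$S^+\doteq\frac{\pi_0}{\pi_1}\,\frac{S^{1/2}E[wee^t]S^{1/2}}{E[w]},$$
and multiplying out gives (7). ∎

**Lemma 2.** *Let $0<\gamma\le1/2$. For all small $\varepsilon\ge0$ an MCD weight at $H_\varepsilon$ exists. Every MCD weight equals, $H_\varepsilon$-almost everywhere, 1 inside and 0 outside an ellipsoid*
$$\{\xi:(\xi-t^0)^tS^{-1}(\xi-t^0)\le q_\gamma\},$$
*where $S$ is a multiple of $C^0$. Moreover, $(t^0,S)=(0,I)$ at $\varepsilon=0$, and $(t^0,S)\to(0,I)$ as $\varepsilon\downarrow0$.*

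**Proof of Lemma 2.** For $\theta=(m,V)$, with $V$ positive definite and $\det V=1$, put $Q_\theta(\xi)=(\xi-m)^tV^{-1}(\xi-m)$. We minimize $\int\phi Q_\theta\,dH_\varepsilon$ over $\phi$ and $\theta$ in both orders.

First fix $\phi$, with mean $\bar m$ and covariance $\Gamma$. The matrix $\Gamma$ is nonsingular for $\varepsilon<1-\gamma$. The arithmetic-geometric mean inequality gives
$$\frac1{1-\gamma}\int\phi Q_\theta\,dH_\varepsilon=\operatorname{tr}(V^{-1}\Gamma)+Q_\theta(\bar m)\ge d(\det\Gamma)^{1/d},$$
with equality exactly when $m=\bar m$ and $V$ is proportional to $\Gamma$.

Next fix $\theta$. Then
$$\int\phi Q_\theta\,dH_\varepsilon=\int_0^\infty\!\!\int_{Q_\theta>v}\phi\,dH_\varepsilon\,dv\ \ge\ \int_0^\infty\big(1-\gamma-H_\varepsilon(Q_\theta\le v)\big)_+dv=:\Psi_\varepsilon(\theta).$$
Equality holds exactly when $\phi$ is 1 below and 0 above the $(1-\gamma)$-quantile $v_0$ of $Q_\theta$, almost everywhere. Such a $\phi$ exists. So the MCD weights are precisely the weights of this form that belong to minimizers $\theta$ of $\Psi_\varepsilon$, and each such $\theta$ is the mean and shape of its weight.

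The set $\{Q_\theta\le v\}$ has the same volume as the ball $\{\|\xi\|^2\le v\}$, and the Gaussian density decreases strictly with $\|\xi\|$. Unless $\theta=(0,I)$, this set therefore has smaller $H$-probability than the ball, for every $v>0$. Thus $(0,I)$ is the unique minimizer of $\Psi_0$.

Fix $v_1>4\Psi_0(0,I)$ and let $K=\{\theta:H(Q_\theta\le v_1)\ge1/8\}$. An ellipsoid of probability at least $1/8$ does not fit in a thin slab. So on $K$ the eigenvalues of $V$ are bounded below, and also above because $\det V=1$. Such an ellipsoid must meet a fixed ball, so $m$ is bounded too, and $K$ is compact.

Let $\varepsilon\le\min(1/8,\gamma/2)$. Outside $K$, the integrand of $\Psi_\varepsilon$ is at least $1/4$ on $[0,v_1]$, so $\Psi_\varepsilon\ge v_1/4$. On $K$, the integrand vanishes beyond a fixed value of $v$, so $\Psi_\varepsilon$ is continuous there and tends uniformly to $\Psi_0$. Hence minimizers exist for small $\varepsilon$, and they tend to $(0,I)$. Finally, $H(Q_\theta\le v_0)=1-\gamma+O(\varepsilon)$ forces $v_0\to q_\gamma$. Take $S=(v_0/q_\gamma)V$. ∎

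**Proof of Theorem 3.** Suppose first that the contaminating point $z$ lies on none of the three cutoff surfaces. In any stage whose starting fit tends to $(0,I)$, the weight of $z$ is then the corresponding indicator $w_M$, $w_L$ or $w_R$ for small $\varepsilon$.

Write $A^\circ=A-(\operatorname{tr}A/d)I$. The formula $\pi_j-\pi_{j+1}=e^{-s/2}(s/2)^{k/2+j}/\Gamma(k/2+j+1)$ gives $(k+2)(\pi_1-\pi_2)=s(\pi_0-\pi_1)$, and hence
$$\lambda=\tfrac12(\pi_0-\pi_1)\Big(\frac s{\pi_1}-\frac k{\pi_0}\Big). \tag{8}$$

*Stage M.* Let $\gamma>0$, and let $\omega$ be the MCD weight of $z$. By Lemma 2, the step started at $(t^0,S)$ with cutoff $q_\gamma$ retains mass $M_0$ and returns $(t^0,C^0)$, and $\eta\to0$. The matrices $S=I+D$ and $C^0$ are proportional, and both equal $I+O(\eta)$. Hence $D^\circ\doteq(C^0)^\circ$. Thus (6), the traceless part of (7), and (5) give
$$t^0\doteq\frac{\varepsilon\omega}{M_1}z,\qquad D^\circ\doteq\frac{\varepsilon\omega}{M_2}(zz^t)^\circ,\qquad \operatorname{tr}D\doteq\frac{2\varepsilon(M_0-\omega)}{M_0-M_1}. \tag{9}$$
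It follows that $\eta=O(\varepsilon)+O(\eta^2)$, so $\eta=O(\varepsilon)$. From now on all errors are $O(\varepsilon^2)$.

Put $\omega=w_M$. By (8), the trace of (7) is
$$\operatorname{tr}(C^0-I)\doteq\lambda_M\operatorname{tr}D+\varepsilon w_M\Big(\frac{\|z\|^2}{M_1}-\frac d{M_0}\Big)\doteq\varepsilon d\tau .$$
Therefore
$$t^0\doteq\frac{\varepsilon w_M}{M_1}z,\qquad C^0\doteq I+\varepsilon\Big(\frac{w_M}{M_2}(zz^t)^\circ+\tau I\Big). \tag{10}$$
For $\gamma=0$, (10) is the usual expansion of the mean and covariance of $H_\varepsilon$.

*Stage L.* Substituting (10) in (6) and (7) gives
$$t^1\doteq\varepsilon\mu z,\qquad C^1\doteq I+\varepsilon(\nu zz^t+\rho I).$$
Since $t^1$ and $C^1_{xy}$ are $O(\varepsilon)$, formula (1) yields
$$\mathcal B^L\doteq\varepsilon\nu xy^t,\qquad \alpha^L\doteq\varepsilon\mu y,\qquad \Sigma^L\doteq I_q+\varepsilon(\nu yy^t+\rho I_q). \tag{11}$$

*Stage R.* Substitute (11) in (6) and (7), with $k=q$ and $\omega=w_R$. The constant terms are $0$, $0$ and $I_q$, which are the values at $H$. The coefficients of $\varepsilon$ are the three formulas of the theorem. This proves the theorem off the cutoff surfaces.

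*Points on a cutoff surface.* It suffices to show that such a point receives weight 1 for small $\varepsilon$, since the computation above then applies unchanged. If a stage starts from $(\varepsilon\dot T,I+\varepsilon\dot S)+O(\varepsilon^2)$, the squared distance of the point is
$$\|y\|^2(1-\varepsilon P)+O(\varepsilon^2),\qquad P=\frac{2u^t\dot Ty+y^t\dot Sy}{\|y\|^2},$$
with $z$ in place of $y$ in stages M and L. So we need $P>0$. Note that $z^t(zz^t)^\circ z\ge0$.

In stage M, (9) holds for any $\omega$ and gives
$$P\ge\frac{2\omega}{M_1}+\frac{2(M_0-\omega)}{d(M_0-M_1)} .$$
This bound is affine in $\omega$ and positive at $\omega=0$. For $\omega=1$, let $\xi\sim H$. Among events of probability $\gamma$, the event $\|\xi\|^2>q_\gamma$ maximizes the conditional mean of $\|\xi\|^2$. Comparison with the event $\xi_1^2+\xi_2^2>2\log(1/\gamma)$ gives
$$\frac{d(M_0-M_1)}\gamma=E\big[\|\xi\|^2\ \big|\ \|\xi\|^2>q_\gamma\big]-d\ge2\log2 .$$
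So at $\omega=1$ the bound is at least $2-1/\log2>0$. It is therefore positive uniformly in $\omega\in[0,1]$.

For the other two stages we use
$$\tau>0\ \text{ if }w_M=0,\qquad \tau\ge\frac{\|z\|^2/d-1}{M_1}\ \text{ if }w_M=1. \tag{12}$$
These follow from $dM_1<q_\gamma M_0$ and $\gamma q_\gamma\le d(1-M_1)$, which compare $\|\xi\|^2$ with $q_\gamma$ inside and outside the ball. In stage L, (10) and (12) give $P\ge2w_M/M_1+\tau>0$.

In stage R, assume $q_{\delta_l}\ge d$ and $q_{\delta_r}\ge5$. By (11),
$$P\ge2\mu+\nu\|z\|^2+\rho\ge w_L(1+\|z\|^2)+\lambda_L\tau .$$
We have $\lambda_L>0$ by (8). Also $\lambda_L<1$, because by (2) the number $1-\lambda$ is the variance of $\chi^2_k$ conditioned on $[0,s]$, divided by twice its mean.

If $w_M=0$ or $\|z\|^2>d$, then $\tau>0$ and so $P>0$. Otherwise $5\le\|z\|^2\le d$ and $w_L=1$. The Cauchy-Schwarz inequality for the covariance of $\|\xi\|^2$ and $I(\|\xi\|^2\le q_\gamma)$ gives $d(M_0-M_1)\le\sqrt{d/2}$. Hence $M_1\ge1/2-1/\sqrt{10}>1/6$. By (12), $\tau>-6$, and again $P>0$. ∎

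**Examples for Theorem 2.** We use the default levels and any factor $c\ge1$. Suppose that no $d+1$ points of $Z_n$ lie on a hyperplane, that $h=(n+d)/2$, and that $h-1\le q_{\delta_l}$. We first check that $m^*=n-h$, so that the hypotheses of RVVA hold.

Squared Mahalanobis distances within a set of $h$ points are at most $h-1$, so $J_L$ always contains the MCD subset. After fewer than $n-h=h-d$ replacements, this subset contains $d+1$ original points. The eigenvalues of $C^0$ and $C^1$ are then bounded below. Also $\det C^0$ is bounded above, since $h$ original points remain. So $t^0$, $C^0$ and the points of $J_L$ are bounded, and there is no breakdown. On the other hand, moving $h-d$ points towards a hyperplane through $d$ others makes $\det C^0\to0$. Then $\det C^1\to0$, because $C^1$ is at most a constant times $C^0$.

**Example 1.** Let $p=19$, $q=1$, $n=24$ and $h=22$, so that $m^*=2$. Choose affinely independent points $v_1,\dots,v_{19}$ in the hyperplane $x_1=0$, with mean $\bar v$. Let $e_1$ be the first unit vector, and consider the 22 points
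$$(v_i,0),\qquad (e_1,1),\qquad (e_1,-1),\qquad (\bar v+\beta e_1,\zeta).$$
At $\beta=\zeta=0$ their least squares fit is $y=0$. The two points at $e_1$ have squared residual distance $11L_1/L_0>10>q_{\delta_r}$, and the others have distance zero.

Fix $\zeta>0$ so small that, at $\beta=0$, the same two points exceed the cutoff and the others stay strictly below it. The 22 points are then in general position. Add two generic points so remote that they belong to none of the MCD subset, $J_L$ and $J_R$. By continuity, all this persists for $\beta$ in some interval $[0,\beta_0]$.

Let $Z_n$ be the dataset with $\beta=\beta_0$, and let $\beta\downarrow0$, which moves only one point. The final fit interpolates the 20 retained points and equals $y=\zeta x_1/\beta$. Thus $\varepsilon_n^*(T^{LR},Z_n)=1/n<m^*/n$.

**Example 2.** Let $p=q=1$, $n=4$ and $h=3$, with distinct $x_i$ and no three points collinear. Then $m^*=1$. Replace one point. The MCD subset is a triangle of smallest area, and it contains two original points.

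If the new point is in this triangle, it lies at bounded distance from the line through the other two. If it is not, it can enter $J_L$ only by lying in one of finitely many fixed ellipses. In both cases the points of $J_L$ have bounded residuals from a line through two original points. So $T^L$ is bounded by (4), and $\Sigma^L$ is bounded as well.

Squared residual distances within $J_L$ are at most $4<q_{\delta_r}$, so $J_R\supseteq J_L$. This gives (D), and a second use of (4) bounds $T^{LR}$. Thus $\varepsilon_n^*(T^{LR},Z_n)\ge2/n>m^*/n$.
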